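\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A necessary and sufficient condition for generic global identification\\
of probit regression mixtures with discrete covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixtures of $K\ge2$ probit regressions with one binary output per
individual and covariates taking finitely many values in $\R^d$. For every such
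covariate distribution and every $m$, we give a necessary and sufficient
condition for the cross moments of orders $0$ to $m$ to determine Lebesgue almost
every parameter globally, up to label switching. For fully crossed categorical
covariates, the condition is that the moments outnumber the parameters. Thus,
with $d$ fully crossed binary covariates, order three identifies about $d^2/6$
populations. We deduce the exact condition for generic identification from the
law of the observations, for any covariate distribution, discrete or not. We also
obtain an asymptotically Gaussian least squares estimator, and sufficient
conditions for models with shared slopes or with too many fitted populations. The
proofs rest on a transcendence property of the normal distribution function. They
do not cover the logit link.
\end{abstract}

\section{Introduction}

Mixtures of binary regressions describe latent populations that react
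differently to the same covariates. In dose--response studies, choice
experiments and surveys, the covariates often take finitely many values and each
individual answers once. The law of the data is then a finite table of
probabilities, and one has to know whether this table determines the populations.

With covariates $X\in\R^d$, an output $Y\in\{0,1\}$ and the standard normal
distribution function $\Phi$, the mixture of $K$ probit regressions is
\begin{equation}\label{model}
P_\theta(Y=1\mid X=x)=p_\theta(x)=\sum_{k=1}^K\omega_k\,\Phi(\langle\beta_k,x\rangle+b_k).
\end{equation}
The weights are positive with sum one, so $\theta=(\omega,\beta,b)$ ranges over an
open subset $\Theta_K$ of an affine space of dimension $q=K(d+2)-1$.

Building on Sedghi, Janzamin and Anandkumar \cite{SJA}, Auder, Gassiat and Loum
\cite{AGL} proved that cross moments of order at most three determine $\theta$
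when $X$ is Gaussian and the $\beta_k$ are linearly independent. Their extension
to categorical covariates still needs at least $K$ continuous ones. For the logit
link, Li, Zhang and Bing \cite{LZB} recently obtained identifiability without
linear independence. Less is known on a prescribed finite design. Follmann and
Lambert \cite{FL} give a sufficient condition for logit mixtures in which only the
intercept varies. The sufficient conditions of Gr\"un and Leisch \cite{GL} allow
varying slopes, but use repeated outputs. Sontag's theorem \cite{Sontag}, applied
to sigmoid networks in \cite{GT}, shows that $2q+1$ \emph{generic} design points
determine the regression function. It does not apply to a factorial design, whose
points are far from generic.

Some parameters, such as those with two zero slopes, are never identifiable.
Following Allman, Matias and Rhodes \cite{AMR}, we therefore ask for
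identifiability outside a null set of true parameters. We ask for it
\emph{globally}: the competing parameter is arbitrary. A full rank Jacobian only
excludes nearby competitors, which is not enough for consistent estimation.

The main result, Theorem~\ref{main} in Section~\ref{ident}, settles this question
for model \eqref{model}, for every finitely supported covariate distribution and
every moment order. The condition involves only ranks of matrices of monomials on
the support. For $d$ binary covariates, with any dependence that leaves all cells
possible, moments up to order three identify the model exactly when
$K\le(d^3+5d+6)/(6d+12)$. For comparison, the assumptions of \cite{AGL} force
$K\le d$. Section~\ref{estim} draws the consequence for least squares estimation.

Section~\ref{others} contains three further results. The first treats the full
law of $(X,Y)$, for an arbitrary distribution of $X$. The model is generically
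identifiable if and only if, after removing any one point, the support of $X$
still has $q$ points and still contains $K$ disjoint affine bases. This has the
same form as the global rigidity theorem of Connelly, Jord\'an and Whiteley for
body--bar frameworks \cite{CJW}. The other two results concern shared slopes and
competitors with more than $K$ populations.

The proofs are in Section~\ref{proofs}. For algebraic models, global
identifiability is usually studied through secant varieties, as in \cite{MM}.
Here we exploit the fact that $\Phi$ is not algebraic. A second solution on a set
of positive measure would produce many linear relations between values of $\Phi$.
An inequality of Ax--Schanuel type \cite{Ax} then forces the linear predictors of
the two solutions to coincide. The same inequality is used to construct second
solutions when the condition fails. It is false for the logit link
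(Remark~\ref{logit}), which we do not treat.

\section{Moment identifiability}\label{ident}

Let $X$ have a given distribution with finite support $\X\subset\R^d$, $d\ge1$,
and let $\pi_x=P(X=x)>0$. Fix $m\ge1$ and let $v(x)$ be the vector of all
monomials of degree at most $m$ in $x$, including the constant. The cross moments
are
\[
M(\theta)=E_\theta[Y\,v(X)]=\sum_{x\in\X}\pi_x\,p_\theta(x)\,v(x).
\]
We say that $\theta$ is \emph{identified} if every $\theta'\in\Theta_K$ with
$M(\theta')=M(\theta)$ is a relabelling of $\theta$. The model is
\emph{generically identifiable} if Lebesgue almost every $\theta\in\Theta_K$ is
identified. A smaller mixture can be written in $\Theta_K$ by splitting a
population. Hence, in this case, $K$ is also recovered for almost every $\theta$,
as the smallest number of populations that matches the moments.

For $S\subset\X$, let $h_j(S)$ be the dimension of the space of functions on $S$
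given by polynomials of degree at most $j$. Thus $h_m(S)$ is the rank of
$\{v(x):x\in S\}$. A \emph{flat} is a nonempty affine subspace $F\neq\R^d$. The
conditions are:
\begin{itemize}
\item[--] (C1) $h_m(\X)\ge K(d+2)$.
\item[--] (C2) $h_m(\X\setminus F)>K\codim F$ for every flat $F$.
\end{itemize}

\begin{theorem}[Exact condition]\label{main}
Let $K\ge2$. Model \eqref{model} is generically identifiable from the cross
moments of order at most $m$ if and only if (C1) and (C2) hold. If one of them
fails, there is a nonempty open set of parameters none of which is identified.
\end{theorem}

Each condition asks for one more equation than there are unknowns. In (C1) the
unknowns are all the parameters. In (C2) they are the $K\codim F$ coefficients
that cannot be seen from $F$. The theorem says that the spare equation is always
needed, and that there is no other obstruction, however special the design.

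\begin{corollary}[Categorical covariates]\label{crossed}
Let $X$ be the dummy coding of $p$ factors with $n_1,\dots,n_p\ge2$ levels, so
that $d=\sum_i(n_i-1)$. Assume that every combination of levels has positive
probability. For $K\ge2$, the model is generically identifiable from the cross
moments of order at most $m$ if and only if
\[
K(d+2)\le\sum_{I\subset\{1,\dots,p\},\ |I|\le m}\ \prod_{i\in I}(n_i-1).
\]
\end{corollary}

With ten binary covariates, the largest identifiable $K$ is $4$ at order two,
$14$ at order three and $85$ from the full law. With twenty, it is $61$ at order
three.

\section{The least squares moment estimator}\label{estim}

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d.\ sample with parameter $\theta^\star$. Let
$W$ be a symmetric positive definite matrix, and let $\Theta\subset\Theta_K$ be
compact and invariant under relabelling. We adapt the criterion of
\cite{AGL,Hansen} so that it does not require the probabilities $\pi_x$:
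\[
Z_n(\theta)=\frac1n\sum_{i=1}^n\big(Y_i-p_\theta(X_i)\big)v(X_i),\qquad
\widehat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}Z_n(\theta)^TWZ_n(\theta).
\]
Let $D$ be the Jacobian matrix of $M$ at $\theta^\star$, and let
$\Gamma=E[p_{\theta^\star}(X)(1-p_{\theta^\star}(X))v(X)v(X)^T]$.

\begin{theorem}\label{ls}
Assume that $\X$ is finite and that (C1) and (C2) hold. For almost every
$\theta^\star$ in the interior of $\Theta$, the matrix $V=D^TWD$ is invertible.
Moreover, after relabelling, $\widehat\theta_n\to\theta^\star$ almost surely, and
$\sqrt n(\widehat\theta_n-\theta^\star)$ converges in distribution to
$\mathcal N(0,V^{-1}D^TW\Gamma WDV^{-1})$.
\end{theorem}

This concerns the global minimizer. We make no claim about the cost of computing
it.

\section{Some other identifiability results}\label{others}

\subsection{Arbitrary covariates}

Let $X$ now have any distribution, with support $\X$. By continuity, the law of
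$(X,Y)$ determines $p_\theta$ on $\X$. We define generic identifiability as
before, with this function in place of $M(\theta)$. An \emph{affine basis} is a
set of $d+1$ affinely independent points.

\begin{theorem}\label{full}
Let $K\ge2$. The following are equivalent.
\begin{itemize}
\item[(a)] Model \eqref{model} is generically identifiable from the law of $(X,Y)$.
\item[(b)] $|\X|\ge K(d+2)$, and $|\X\setminus F|>K\codim F$ for every flat $F$.
\item[(c)] $|\X|\ge K(d+2)$, and $\X\setminus\{x\}$ contains $K$ disjoint affine
bases for every $x\in\X$.
\end{itemize}
\end{theorem}

For $d=1$, the condition is to have at least $3K$ dose levels, wherever they are
placed. For $d=2$, suppose that a line carries at least $3K-1$ points of $\X$.
Then $K+1$ points off the line are sufficient and $K$ are not.

\subsection{Shared slopes}

Suppose that the intercept and the first $d'$ slopes depend on the population,
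while the other slopes are common to all. This submodel has dimension
$q'=d+1+(K-1)(d'+2)$. Let $\mathrm{pr}$ be the projection on the first $d'$
coordinates.

\begin{theorem}\label{shared}
Let $\X$ be finite. Assume that $h_m(\X)>q'$ and that, for every flat $F$,
\[
h_m(\X\setminus F)>\codim F+(K-1)\big(d'-\dim\mathrm{pr}(F)\big).
\]
Then almost every parameter of the submodel is identified within the submodel by
the cross moments of order at most $m$.
\end{theorem}

The case $d'=0$ is the probit version of the model of \cite{FL}. For $d=1$, the
law on any $2K+1$ dose levels identifies it generically.

\subsection{Too many fitted populations}

One often fits $K'>K$ populations. The true parameter then lies in a null set of
the fitted model, so Theorem~\ref{full} does not apply. Write
$\bar x=(1,x)\in\R^{d+1}$ and consider:
\begin{itemize}
\item[--] (O1) $|\X|\ge K'(d+2)$.
\item[--] (O2) $|\X\setminus F|>K'\codim F+K'-K$ for every flat $F$.
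\item[--] (O3) Whenever $\R^{d+1}=V_1\oplus V_2$ with $V_1,V_2\ne\{0\}$, more than
$2(K'-K)$ points $x\in\X$ satisfy $\bar x\notin V_1\cup V_2$.
\end{itemize}

\begin{theorem}\label{over}
Let $\X$ be finite, let $1\le K\le K'$, and assume (O1)--(O3). For almost every
$\theta\in\Theta_K$, every $\theta'\in\Theta_{K'}$ with $p_{\theta'}=p_\theta$ on
$\X$ has the same mixing measure $\sum_k\omega_k\delta_{(b_k,\beta_k)}$ as
$\theta$. For $\X=\{0,1\}^d$ with $d\ge2$, (O1) implies (O2) and (O3).
\end{theorem}

Some condition like (O3) is needed. If $V_1\cup V_2$ contains every $\bar x$, the
coefficients of one population on $V_1$ can be paired with those of another on
$V_2$. This is the switching of labels between design points described in
\cite{GL}.

\section{Proofs}\label{proofs}

We write $\gamma_k=(b_k,\beta_k)$ and $u_{kx}=\langle\gamma_k,\bar x\rangle$. The
function $G=\Phi-\frac12$ is odd, $\varphi=G'$ is even, and
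$p_\theta(x)=\frac12+\sum_k\omega_kG(u_{kx})$. Let $\Lambda\subset\R^\X$ be the
space of vectors $(\pi_xf(x))_{x\in\X}$, where $f$ is a polynomial of degree at
most $m$. Knowing $M(\theta)$ amounts to knowing $\sum_x\lambda_xp_\theta(x)$ for
all $\lambda\in\Lambda$. The restriction of $\Lambda$ to the coordinates in a set
$S$ has dimension $h_m(S)$.

We use two standard facts. A real analytic set has a locally finite
stratification into analytic submanifolds \cite{BM}. Next, by the constant rank
theorem, if an analytic map on a connected manifold is nowhere an immersion, then
every point of a dense open set lies on a nonconstant analytic curve along which
the map is constant.

\subsection{A transcendence lemma}

Let $U\subset\R^n$ be open and connected, and let $\MM$ be the field of fractions
of the real analytic functions on $U$.

\begin{lemma}\label{ax}
Let $u_1,\dots,u_N$ be nonconstant analytic functions on $U$ with
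$u_i\neq\pm u_j$ for $i\ne j$. Let $\LL\subset\MM$ be a finitely generated
extension of $\R$ containing them. Let $t$ be its transcendence degree over $\R$,
and let $e$ be the rank over $\MM$ of the gradients of its elements. Then the
space of relations
\[
\mathcal R=\Big\{a\in\LL^N:\ \sum_ia_iG(u_i)\in\LL\Big\}
\]
satisfies $\dim_\LL\mathcal R\le t-e$.
\end{lemma}

The proof follows the method of Ax \cite{Ax}. The use of the structure equations
in Step~2 is the idea behind the general Ax--Schanuel theorem of
Bl\'azquez-Sanz, Casale, Freitag and Nagloo \cite{BCFN}. We give a direct
argument for the case we need.

\begin{proof}
Let $\Omega$ be the $\MM$-vector space of K\"ahler differentials of $\MM$ over
$\R$. The symbol $\dd$ is algebraic: elements of $\MM$ have linearly independent
differentials exactly when they are algebraically independent over $\R$. There is
an $\MM$-linear map $\iota:\Omega\to\MM^n$ with $\iota(\dd w)=\nabla w$. Each
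partial derivative $\partial$ acts on $\Omega$ by
$\partial(f\,\dd w)=(\partial f)\,\dd w+f\,\dd(\partial w)$. We use the following
fact (\cite[Proposition 4]{Ros}; see also \cite{Ax}). If $c_1,\dots,c_s\in\R$ are
linearly independent over $\mathbb Q$, if $z_l\in\MM\setminus\{0\}$, $w\in\MM$,
and if $\sum_lc_l\,\dd z_l/z_l+\dd w=0$, then each $z_l$ is algebraic over $\R$,
hence constant.

Put $y_i=\varphi(u_i)$, $P_i=G(u_i)$ and
\[
\alpha_i=\frac{\dd y_i}{y_i}+u_i\,\dd u_i,\qquad
\zeta_i=\dd P_i-y_i\,\dd u_i-P_i\alpha_i .
\]
From $\partial y_i=-u_iy_i\,\partial u_i$ and $\partial P_i=y_i\,\partial u_i$ we
get $\iota\alpha_i=\iota\zeta_i=0$ and $\partial\alpha_i=0$. We also get
$\partial(\dd P_i-y_i\,\dd u_i)=(\partial P_i)\alpha_i$, so $\partial\zeta_i=0$.
Forms killed by every $\partial$ that are dependent over $\MM$ are dependent over
$\R$: take a shortest relation, normalize one coefficient to $1$, and apply each
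$\partial$. Finally, exterior differentiation gives
\begin{equation}\label{mc}
\dd\alpha_i=0,\qquad \dd\zeta_i=\alpha_i\wedge\zeta_i .
\end{equation}

\emph{Step 1.} Choose a set $B$ of indices such that $(u_j^2)_{j\in B}$ is a
basis of the $\mathbb Q$-span of the $u_i^2$ modulo constants. A rational
relation between the $u_i^2$ modulo constants gives a multiplicative relation
between the $y_i$. It therefore gives the same rational relation between the
$\alpha_i$.

The forms $(\alpha_j)_{j\in B}$ are independent. Indeed, let
$\sum_{j\in B}a_j\alpha_j=0$ with real $a_j$. Write $a_j=\sum_ln_{jl}c_l$ with
integers $n_{jl}$ and $\mathbb Q$-independent $c_l$. By the fact quoted above,
each $\prod_jy_j^{n_{jl}}$ is constant. So $\sum_jn_{jl}u_j^2$ is constant and all
$n_{jl}$ vanish. It follows that no $\alpha_i$ is zero, and that
$\alpha_i=\alpha_{i'}$ only if $u_i^2-u_{i'}^2$ is constant.

\emph{Step 2.} We claim that $(\alpha_j)_{j\in B},\zeta_1,\dots,\zeta_N$ are
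independent. Otherwise, there is a relation $\sum_{i\in I}c_i\zeta_i=\alpha$,
where the $c_i$ are nonzero reals and $\alpha$ is a real combination of the
$\alpha_j$. Take $I$ nonempty and minimal, and assume that $1\in I$ and $c_1=1$.
By \eqref{mc},
\[
0=\sum_{i\in I}c_i\,\alpha_i\wedge\zeta_i
 =\sum_{i\in I\setminus\{1\}}c_i(\alpha_i-\alpha_1)\wedge\zeta_i+\alpha_1\wedge\alpha .
\]
By minimality, the $\alpha_j$, $j\in B$, and the $\zeta_i$,
$i\in I\setminus\{1\}$, are independent over $\R$, hence over $\MM$. Therefore
$\alpha_i=\alpha_1$ for $i\in I$, and $\alpha=a\alpha_1$ for a real $a$.

Put $u=u_1$. For $i\in I$ we have $u_i^2=u^2+a_i$ and $y_i=\kappa_iy_1$ with real
constants, and $a_i\ne0$ for $i\ne1$. Set
\[
R=\frac1{y_1}\Big(a+\sum_{i\in I}c_iP_i\Big),\qquad w=\sum_{i\in I}c_i\kappa_iu_i .
\]
Divided by $y_1$, the relation reads $\dd R-uR\,\dd u=\dd w$. Since $w$ is
algebraic over $\R(u)$, the form $\dd R$ is a multiple of $\dd u$. So $R$ is
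algebraic over $\R(u)$ too. In the finite extension of $\R(u)$ generated by $R$
and the $u_i$, $i\in I$, we thus have $R'-uR=w'$, where the prime is the
derivative with respect to $u$.

Apply the normalized trace down to $\R(u)$, which commutes with this derivative.
For $i\neq1$ the trace of $u_i$ is zero, because $u^2+a_i$ is not a square in
$\R(u)$. We obtain a rational function $R_0$ with $R_0'-uR_0=1$. A complex pole of
$R_0$ would be a pole of the left side, so $R_0$ is a polynomial. The left side is
then zero or of degree at least one. This contradiction proves the claim.

\emph{Step 3.} Let $\rho=\dim\mathcal R$. The field generated by $\LL$, the $y_j$
with $j\in B$, and the $P_i$ has transcendence degree at most $t+|B|+N-\rho$. This
bounds the dimension of the span of its differentials. On that span, $\iota$ has
rank at least $e$, and its kernel contains the $|B|+N$ independent forms of
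Step~2. Hence $\rho\le t-e$.
\end{proof}

We apply the lemma to finite families of analytic functions as follows. Choose
representatives $u_1,\dots,u_N$, up to sign, of the nonconstant members. Let
$[\pm u_i]$ be $\pm$ the $i$-th basis vector of $\LL^N$, and let $[u]=0$ if $u$ is
constant. Since $G$ is odd, if $\sum_ua_uG(u)\in\LL$ with $a_u\in\LL$, then
$\sum_ua_u[u]\in\mathcal R$.

\begin{remark}\label{logit}
The lemma fails for the logistic function $g$. For $i,j\in\{1,2,3\}$ and $|s|<1$,
let $u_{ij}=\log(i+s)-\log(j-s)$. The nine functions $g(u_{ij})=(i+s)/(i+j)$
satisfy eight independent affine relations, while $t-e\le4$.
\end{remark}

\subsection{Proof of Theorem \ref{main}: sufficiency}\label{suff}

Assume (C1) and (C2). Consider the pairs $(\theta,\theta')$ such that
$M(\theta)=M(\theta')$ and $\theta'$ is not a relabelling of $\theta$. They form an
analytic subset of an open set, hence a countable union of analytic manifolds.
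Suppose that their projection on $\theta$ is not a null set. By Sard's theorem,
the projection is a submersion at some point of one of these manifolds. So there
are an open ball $U\subset\Theta_K$ and an analytic map
$\theta\mapsto\theta'=(\omega',\gamma')$ on $U$ such that $M(\theta')=M(\theta)$
and $\theta'$ is never a relabelling of $\theta$.

From now on, all quantities are functions on $U$. Let $\LL_0=\R(\theta)$ and
$\LL=\LL_0(\theta')$, and let $\tau$ be the transcendence degree of $\LL$ over
$\LL_0$. In Lemma~\ref{ax} we have $t=q+\tau$ and $e=q$. Put
$u'_{jx}=\langle\gamma'_j,\bar x\rangle$. The functions $u_{kx}$ are nonconstant
and pairwise distinct up to sign. Nothing is assumed about the $u'_{jx}$. Define a
linear map on $\LL^\X$ by
\[
T\lambda=\sum_{x\in\X}\lambda_x\Big(\sum_k\omega_k[u_{kx}]-\sum_j\omega'_j[u'_{jx}]\Big).
\]
Let $\Lambda_\LL$ be the $\LL$-span of $\Lambda$. Equality of the moments gives
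$T\Lambda_\LL\subset\mathcal R$. Let $S\subset\X$ be the union of the supports of
the vectors in $\ker T$. These vectors vanish outside $S$, so by Lemma~\ref{ax},
\begin{equation}\label{key}
h_m(\X\setminus S)\le\rank(T|_{\Lambda_\LL})\le\tau .
\end{equation}
As $\tau\le q$, (C1) shows that $S$ is not empty.

\emph{The weights coincide.} Since $\LL$ is infinite, some $\lambda\in\ker T$ has
support exactly $S$. Then
\begin{equation}\label{match}
\sum_{z\in S}\sum_k\lambda_z\omega_k[u_{kz}]=\sum_{x\in S}\sum_j\lambda_x\omega'_j[u'_{jx}].
\end{equation}
The left side has $K|S|$ nonzero coordinates. The right side has $K|S|$ terms,
each with at most one nonzero coordinate. Hence there are a bijection
$(j,x)\mapsto(k,z)$ of $\{1,\dots,K\}\times S$ and signs $\epsilon_{jx}$ such that
\begin{equation}\label{bij}
u'_{jx}=\epsilon_{jx}u_{kz},\qquad \lambda_z\omega_k=\epsilon_{jx}\lambda_x\omega'_j .
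\end{equation}
The first identity determines the bijection and the signs, so the second one
holds for every vector of $\ker T$. For our $\lambda$, raise it to the power $2s$
and sum over all pairs. Since $\sum_x\lambda_x^{2s}\neq0$, we get
$\sum_k\omega_k^{2s}=\sum_j(\omega'_j)^{2s}$ for all integers $s\ge1$. By Newton's
identities and the positivity of the weights, we may relabel $\theta'$ so that
$\omega'=\omega$.

\emph{The set $S$ is all of $\X$.} Let $F$ be the affine hull of $S$. By
\eqref{bij}, $\langle\gamma'_j,\bar x\rangle\in\LL_0$ for $x\in S$. Together with
$\omega'=\omega$, this gives $\tau\le K\codim F$. If $F\ne\R^d$, then \eqref{key}
contradicts (C2), because $\X\setminus F\subset\X\setminus S$. So $F=\R^d$ and
$\tau=0$. Now \eqref{key} gives $\Lambda\subset\ker T$. As $\pi\in\Lambda$ has
full support, $S=\X$.

\emph{The coefficients coincide.} Taking $\lambda=\pi$ in \eqref{bij} gives
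$\epsilon_{jx}=1$ and $\pi_z\omega_k=\pi_x\omega_j$. Taking $\lambda_x=\pi_xx_i$
for $i=1,\dots,d$ then gives $z=x$. So $\omega_k=\omega_j$ as functions on $U$,
that is, $k=j$. Thus $u'_{jx}=u_{jx}$ for all $j$ and $x$, and $\theta'=\theta$.
This is a contradiction.\qed

\subsection{Proof of Theorem \ref{main}: necessity}

We first show that curves along which $M$ is constant are very constrained.

\begin{lemma}\label{curve}
Let $s\mapsto\theta(s)$ be a nonconstant analytic curve along which $M$ is
constant. Assume that the nonconstant functions $u_{kx}(s)$ are pairwise distinct
up to sign, except possibly for one pair, whose members belong to different
populations. Let $S$ be the set of $x\in\X$ such that $u_{1x},\dots,u_{Kx}$ are all
constant. Let $c_S=d+1-h_1(S)$, and let $t_\omega\le K-1$ be the transcendence
degree of $\R(\omega(s))$. Then
\[
h_m(\X\setminus S)\le Kc_S+t_\omega-1 .
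\]
\end{lemma}

\begin{proof}
Let $\eta=1$ if the exceptional pair exists, and $\eta=0$ otherwise. Apply
Lemma~\ref{ax} to $\LL=\R(\theta(s))$, for which $e=1$. Each
$\gamma_k(s)-\gamma_k(0)$ is orthogonal to the $\bar x$, $x\in S$. This confines
$\gamma(s)$ to an affine space of dimension $Kc_S$. The exceptional pair imposes
one more nontrivial linear condition, so $t\le Kc_S-\eta+t_\omega$.

For $\lambda\in\Lambda_\LL$, the vector $\sum_{k,x}\lambda_x\omega_k[u_{kx}]$
belongs to $\mathcal R$. If $\eta=0$, these vectors form a space of dimension
$h_m(\X\setminus S)$. Merging two coordinates lowers the dimension by at most one.
Hence $h_m(\X\setminus S)-\eta\le t-1$.
\end{proof}

If $M$ is nowhere an immersion, its fibres contain curves through all points of
an open set, and we are done. So we assume that $M$ is an immersion somewhere. In
particular, $h_m(\X)\ge q$.

\subsubsection{The case where (C2) fails}\label{caseB}

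Choose a flat $F$, of codimension $c$, that minimizes $h_m(\X\setminus F)-Kc$. The
minimum is at most zero, and $F$ meets $\X$ because $Kc<q$. Write $\gamma_k|_F$
for the affine function $x\mapsto\langle\gamma_k,\bar x\rangle$ on $F$, and set
\[
\Psi(\theta)=\Big(\omega,\ (\gamma_k|_F)_{k\le K},\
\sum_{x\in\X\setminus F}\pi_xp_\theta(x)v(x)\Big).
\]
Then $\Psi(\theta)$ determines $M(\theta)$, and $\Psi$ takes its values in a space
of dimension $q-Kc+h_m(\X\setminus F)$. If the minimum is negative, $\Psi$ is
nowhere an immersion and we are done. Assume that it is zero.

Let $A$ be the affine space of parameters with $\omega_k=1/K$ and
$\gamma_1|_F=\dots=\gamma_K|_F$. We claim that the derivative of $\Psi$ is
invertible somewhere on $A$. Its kernel is always tangent to $A$, so otherwise
$\Psi|_A$ is nowhere an immersion. On a dense open subset of $A$, the numbers
$|u_{kx}|$ with $x\in\X\setminus F$ are distinct. Through one such point there
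would be a curve along which $\Psi$ is constant. Lemma~\ref{curve} applies to it,
with $t_\omega=0$ and $S\supset\X\cap F$. It gives $h_m(\X\setminus S)<Kc_S$. The
affine hull of $S$, whose codimension is $c_S$, then contradicts the choice of
$F$. This proves the claim.

Choose $\theta^0\in A$ with invertible derivative and $\gamma_1\ne\gamma_2$. Let
$\theta^1\ne\theta^0$ be obtained by exchanging $\gamma_1$ and $\gamma_2$. Then
$\Psi(\theta^1)=\Psi(\theta^0)$, and $\Psi$ is a local diffeomorphism at both
points. So each $\theta$ near $\theta^0$ has a partner $\theta'\ne\theta$ near
$\theta^1$ with $\Psi(\theta')=\Psi(\theta)$. The two have the same ordered
weights. On the open set where these weights are distinct, $\theta'$ is not a
relabelling of $\theta$.

\subsubsection{The case where (C2) holds and (C1) fails}

Now $h_m(\X)=q$, and we view $M$ as a map into $\R^q$. We show that it folds along
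a hypersurface.

\emph{Step 1: the Jacobian changes sign.} Put $g_k=\sum_x\pi_xG(u_{kx})v(x)$. The
Jacobian matrix of $M$ consists of the columns $g_k-g_K$, $k<K$, and of the blocks
$\omega_k\sum_x\pi_x\varphi(u_{kx})v(x)\bar x^T$. Its determinant is
$(\prod_k\omega_k)^{d+1}J(\gamma)$. Here $J$ is analytic, not identically zero,
and invariant up to sign under relabelling. Expanding the first $K-1$ columns
gives $J=\sum_kJ_k$, where $J_k$ uses the columns $g_l$, $l\ne k$. Since $G$ is odd
and $\varphi$ is even,
\[
J(\epsilon_1\gamma_1,\dots,\epsilon_K\gamma_K)
=\Big(\prod_l\epsilon_l\Big)\sum_k\epsilon_kJ_k(\gamma),
\qquad \epsilon\in\{-1,1\}^K .
\]

Call \emph{internal} the hyperplanes $u_{kx}=\pm u_{kz}$ with $x\neq z$. Divide $J$
by the highest possible powers of their equations. By the symmetry of $J$, we get
$J=J_0\prod_k\Pi(\gamma_k)$, where $\Pi$ is a product of linear forms, and where
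the analytic function $J_0$ does not vanish identically on any internal
hyperplane. For $\gamma$ with $J(\gamma)\neq0$,
\[
J_0(\epsilon_1\gamma_1,\dots,\epsilon_K\gamma_K)\prod_k\Pi(\gamma_k)
=\Big(\prod_l\epsilon_l\Big)^{1+\deg\Pi}\sum_k\epsilon_kJ_k(\gamma).
\]
As $K\ge2$, the right side sums to zero over $\epsilon$. So $J_0$ takes both signs.

Strata of codimension at least two do not disconnect $\Theta_K$. Hence the zero
set of $J_0$ has a hypersurface stratum with a connected open piece $\Sigma$
across which $J_0$ changes sign. This piece lies in no internal hyperplane. Since
$J_0$ does not depend on $\omega$, it lies in no hyperplane $\omega_k=\omega_l$
either. We shrink $\Sigma$ so that it avoids all these hyperplanes, and so that it
meets at most one of the hyperplanes $u_{kx}=\pm u_{lz}$ with $k\ne l$. The
Jacobian determinant changes sign across $\Sigma$.

\emph{Step 2: $M|_\Sigma$ is an immersion somewhere.} Otherwise, every point of an
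open piece of $\Sigma$ lies on a curve in $\Sigma$ along which $M$ is constant.
Apply Lemma~\ref{curve} to such a curve. If $S$ were empty, we would get
$q\le q-1$. So $S\neq\emptyset$ and $c_S\le d$. By (C2), we then have $t_\omega\ge1$,
so the weights are not constant. The space $\Lambda_S$ of vectors of $\Lambda$
supported in $S$ satisfies
\[
\dim\Lambda_S=q-h_m(\X\setminus S)\ge q-(Kd+K-2)=K+1 .
\]
The $u_{kx}$ with $x\in S$ are constant along the curve. Taking
$a=\omega(s)-\omega(0)\ne0$, we find that at the initial point
\begin{equation}\label{dep}
\sum_ka_k=0,\qquad
\sum_ka_k\sum_{x\in S}\lambda_xG(u_{kx})=0\quad\text{for all }\lambda\in\Lambda_S .
\end{equation}

There are finitely many sets $S$, and for each of them the existence of a nonzero
solution $a$ of \eqref{dep} is a closed condition. So one $S$ works on an open
piece of $\Sigma$. On a smaller piece, we may take $a$ analytic, with $a_{k_0}=1$
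for some $k_0$. Apply Lemma~\ref{ax} in a chart of this piece, with
$\LL=\R(\theta,a)$. Here $e=q-1$ and $t\le q+K-2$, so $\dim\mathcal R\le K-1$.

On the other hand, $\mathcal R$ contains $\sum_{k,x}a_k\lambda_x[u_{kx}]$ for all
$\lambda\in\Lambda_S$. A hypersurface lies in at most one affine hyperplane. So,
for all $x$ but at most one, the function $u_{k_0x}$ is nonconstant and differs, up
to sign, from all the other $u_{lz}$. The corresponding coordinate of the vector
above is $\pm\lambda_x$. Therefore $\dim\mathcal R\ge\dim\Lambda_S-1\ge K$, a
contradiction.

\emph{Step 3: the fold.} Near a point given by Step~2, some $q-1$ coordinates $s$
of $M$ are local coordinates on $\Sigma$. Together with a local equation $\xi$ of
$\Sigma$, they are local coordinates on $\Theta_K$. In these coordinates
$M=(s,f(s,\xi))$, and $\partial f/\partial\xi$ has opposite signs for $\xi>0$ and
$\xi<0$. So $f(s,\cdot)$ has a strict local extremum at $0$. Every nearby point
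with $\xi\neq0$ thus has a partner on the other side of $\Sigma$ with the same
moments. Locally the weights keep a fixed strict order, so this partner is not a
relabelling.\qed

\subsection{Proof of Corollary \ref{crossed}}

The sum in the statement is $h_m(\X)$, so it suffices to show that (C1) implies
(C2). Permutations of the levels act on $\X$ transitively, by affine maps. Choose
$B\subset\X$ with $|B|=h_j(B)=h_j(\X)$. For every such map $\sigma$ and every
$S\subset\X$, we have $h_j(S)\ge|S\cap\sigma B|$. Averaging over $\sigma$ gives
\[
h_j(S)\ge h_j(\X)\,|S|/|\X| .
\]
Let $F$ have codimension $c$. With $j=1$ and $S=\X\cap F$, we get
$|\X\setminus F|\ge|\X|\,c/(d+1)$. With $j=m$, we then get
$h_m(\X\setminus F)\ge K(d+2)c/(d+1)>Kc$.\qed

\subsection{Proof of Theorem \ref{ls}}

By Section~\ref{suff}, almost every $\theta^\star$ is identified. Hence $M$ is an
immersion somewhere and, being analytic, almost everywhere. Fix a $\theta^\star$
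with both properties; then $V$ is invertible. As $\X$ is finite, $Z_n$ converges
almost surely to $M(\theta^\star)-M(\cdot)$, uniformly on $\Theta$, and so do its
derivatives. The limit vanishes only at the relabellings of $\theta^\star$, which
gives consistency. The first order condition and a Taylor expansion give
$\sqrt n(\widehat\theta_n-\theta^\star)=(V^{-1}D^TW+o_P(1))\sqrt nZ_n(\theta^\star)$.
Finally, $\sqrt nZ_n(\theta^\star)$ converges in distribution to
$\mathcal N(0,\Gamma)$.\qed

\subsection{Proof of Theorem \ref{full}}

Suppose first that $\X$ is finite. For $m\ge|\X|$, interpolation gives
$h_m(S)=|S|$, and knowing $M(\theta)$ is the same as knowing $p_\theta$ on $\X$. So
(a) and (b) are equivalent by Theorem~\ref{main}. By Edmonds' base packing theorem
\cite{Ed}, a finite set $E\subset\R^d$ contains $K$ disjoint affine bases if and
only if $|E\setminus S|\ge K(d+1-h_1(S))$ for all $S\subset E$. Applied to
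$E=\X\setminus\{x\}$, this shows that (b) implies (c). For the converse, which does
not use finiteness, remove a point outside $F$ and note that each affine basis has
at least $\codim F$ points outside $F$.

Now let $\X$ be infinite and assume (b). Fix $1\le c\le d$. For a finite
$\X_0\subset\X$, consider the linear subspaces of codimension $c$ in $\R^{d+1}$
that miss at most $Kc$ of the vectors $\bar x$, $x\in\X_0$. They form an algebraic
subset of the Grassmannian. These subsets decrease as $\X_0$ grows, and their
intersection is empty. By the descending chain condition, one of them is empty.
So some finite subset of $\X$ satisfies (b), which gives (a) and (c).

If $\X$ is infinite and (b) fails, use the argument of Section~\ref{caseB}, with
cardinalities in place of $h_m$ and with $(p_\theta(x))_{x\in\X\setminus F}$ as the
last block of $\Psi$. It involves the values of $p_\theta$ only at the finitely
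many points outside $F$, and $\Psi(\theta)$ determines $p_\theta$ on all of $\X$.
So (a) fails.\qed

\subsection{Proof of Theorem \ref{shared}}

Repeat Section~\ref{suff} inside the submodel. Since the intercepts are free, the
$u_{kx}$ are still nonconstant and pairwise distinct up to sign. Only the two
upper bounds on $\tau$ change. The first becomes $\tau\le q'$. For the second, once
$\omega'=\omega$, the vector $\gamma'_1$ contributes at most $\codim F$. Each
difference $\gamma'_j-\gamma'_1$ is an affine function of $\mathrm{pr}(x)$ whose
values on $\mathrm{pr}(F)$ lie in $\LL_0$. So it contributes at most
$d'-\dim\mathrm{pr}(F)$.\qed

\subsection{Proof of Theorem \ref{over}}

Having different mixing measures is an open condition. If the conclusion fails, we
obtain as in Section~\ref{suff} an analytic map
$\theta\mapsto\theta'\in\Theta_{K'}$ on a ball $U$, with $p_{\theta'}=p_\theta$ on
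$\X$ and with different mixing measures. Define $T$, $S$ and $\tau$ as there, with
$\Lambda=\R^\X$. Then $|\X\setminus S|\le\rank T\le\tau$, so $S\ne\emptyset$ by
(O1).

Take $\lambda\in\ker T$ with support $S$. Shrink $U$ so that each $\lambda_x$,
$x\in S$, is analytic and of constant sign. The left side of \eqref{match} has
$\ell^1$ norm $\sum_x|\lambda_x|$. The norms of the terms on the right add up to at
most this number. So none of these terms is zero, and none cancels. Hence there is
a map $(j,x)\mapsto(k,z)$, with $x,z\in S$, such that
\begin{equation}\label{markov}
u'_{jx}=\sgn(\lambda_x\lambda_z)\,u_{kz},\qquad
|\lambda_z|\,\omega_k=\sum_{(j,x)\mapsto(k,z)}|\lambda_x|\,\omega'_j .
\end{equation}

Consider the Markov chain on $S$ which, from $x$, draws $j$ with probability
$\omega'_j$ and moves to the corresponding $z$. Summing \eqref{markov} over $k$
shows that $|\lambda|$ is a positive invariant measure. So all communicating
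classes are closed. Within a class, the ratios $|\lambda_x|/|\lambda_z|$ are
rational functions of $\omega'$. By \eqref{markov}, each $\omega_k$ therefore lies
in $\R(\omega')$, so $\omega'$ has transcendence degree at most $K'-K$ over
$\LL_0$. If $F$ is the affine hull of $S$, it follows that
$\tau\le K'\codim F+K'-K$. By (O2), $F=\R^d$, and thus $\rank T\le K'-K$.

For every $\mu\in\ker T$, the vector $(\mu_x\sgn\lambda_x)_{x\in S}$ is invariant
for the chain. So there are at least $\dim\ker T\ge|\X|-(K'-K)$ classes.
Consequently, the set $S_1$ of points that form a class on their own contains all
but at most $2(K'-K)$ points of $\X$. For $x\in S_1$, \eqref{markov} reads
$u'_{jx}=u_{k(j,x),x}$ for some index $k(j,x)$.

Fix $j$, and let $V_k$ be the span of the $\bar x$ with $x\in S_1$ and $k(j,x)=k$.
If $w_k\in V_k$ and $\sum_kw_k=0$, pairing with $\gamma'_j$ gives
$\sum_k\langle\gamma_k,w_k\rangle=0$ on $U$, so every $w_k$ is zero. The sum of the
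$V_k$ is therefore direct. By (O3), one of them, say $V_{k(j)}$, is all of
$\R^{d+1}$, and so $\gamma'_j=\gamma_{k(j)}$. At a point of $S_1$, \eqref{markov}
gives $\omega_k=\sum_{j:\,k(j)=k}\omega'_j$. The mixing measures are equal, a
contradiction.

Finally, let $\X=\{0,1\}^d$ with $d\ge2$, and assume (O1). A subspace of dimension
$a\ge1$ contains at most $2^{a-1}$ of the vectors $\bar x$. For $F$ of codimension
$c$, this gives $|\X\setminus F|\ge(1-2^{-c})K'(d+2)\ge K'(c+1)$, hence (O2). It
also shows that at least $2^{d-1}-1\ge2K'-1$ of the vectors $\bar x$ lie outside
$V_1\cup V_2$, hence (O3).\qed

\end{document}
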